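# Parallel Metric Tree Embedding with Optimal Stretch and $O(m\log^{\varepsilon} n)$ Expected Work

Claude

*Autonomous unpublished manuscript*

## Abstract

A random tree $T$ embeds a weighted graph $G$ with *expected stretch* $\alpha$ if it never shortens a distance and lengthens each distance by a factor of at most $\alpha$ in expectation. For graphs with $n$ nodes and $m$ edges, Friedrichs and Lenzen achieve the optimal $\alpha\in O(\log n)$ with polylogarithmic depth and $\tilde O(m^{1+\varepsilon})$ work. Kyng, Probst Gutenberg, and Rieder reduce the work to $m\operatorname{polylog} n$. The best published sequential running time is $O(m\log n)$.

We show that, for every constant $\varepsilon>0$, expected stretch $O(\log n)$ can be achieved with polylogarithmic depth and $O(m\log^{\varepsilon}n)$ expected work. A variant has expected work $O(m\log\log n+n\operatorname{polylog}n)$. Both results hold on a randomized CRCW PRAM with logarithmic word size, for connected undirected graphs whose edge weights have polynomially bounded ratio.

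The main tool is a group test. It finds edges on which a function is far from Lipschitz by comparing the endpoints of stored random walks.

## 1 Introduction

Many optimization problems on graphs have objectives that are linear in distances and are easy on trees. Replacing the graph by a random tree then gives an approximation algorithm. A *metric tree embedding* of $G=(V,E,\omega)$ with *expected stretch* $\alpha$ is a random weighted tree $T$, whose nodes include $V$, such that for all $x,y\in V$,
$$d_G(x,y)\le d_T(x,y)\ \text{ always},\qquad \mathbb E[d_T(x,y)]\le\alpha\, d_G(x,y).$$
Fakcharoenphol, Rao, and Talwar [FRT04] prove that $\alpha\in O(\log n)$ is possible, which is tight [Bar96].

Friedrichs and Lenzen [FL18] sample such a tree with polylogarithmic depth and $\tilde O(m^{1+\varepsilon})$ work. They ask for low depth at work comparable to that of sequential algorithms. Kyng et al. [KPR25] obtain $\tilde O(m)$ work by running approximate shortest path algorithms on the whole graph at every distance scale. They therefore inherit the polylogarithmic overhead of these algorithms.

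**Our Contribution.** We bring the work below the sequential bound of $O(m\log n)$ [BGS17, KPR25]. As in [FL18], the weights have polynomially bounded ratio. In the PRAM model of Section 1.2, we obtain expected stretch $O(\log n)$ and depth $\operatorname{polylog}n$ with

- expected work $O(m\log^\varepsilon n)$ for any constant $\varepsilon>0$, where the constant in the stretch depends on $\varepsilon$ (Theorem 5.4), or
- expected work $O(m\log\log n+n\operatorname{polylog}n)$ (Theorem 5.5).

Our trees have Steiner nodes. Their distribution differs from that of [FRT04].

**Our Approach.** We run expensive shortest path algorithms only on a graph $H$ that is polylogarithmically smaller than the input. Its nodes, the *terminals*, are a random sample of $V$. Every other node holds a short list of nearby terminals, and these lists define a graph $\Gamma$ on the terminals (Section 4).

The graph $\Gamma$ has few nodes but too many edges. A sufficiently sparse spanner $H\subseteq\Gamma$ may distort distances by an almost logarithmic factor. However, we need less than a spanner of constant stretch. Our hierarchical clustering of $H$ comes with a map $F$ into $O(\log n)$ dimensions. The expected tree distance of two terminals is controlled by the expected difference of their $F$-values, even if they are far apart in $H$ (Section 3). It thus suffices that $F$ is $O(1)$-Lipschitz *in expectation* on each edge of $\Gamma$.

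**Finding Violated Edges.** We grow $H$ in $N$ rounds, sample a new $F$ in each round, and use the graph of a random round. Suppose that an edge violating the Lipschitz condition by a factor $a$ joins $H$ with probability about $a/N$. Once in $H$, it is never violated again. So its expected violation sums to $O(N)$, which is $O(1)$ per round.

Violations can be as large as $\log n$, so testing edges individually at this rate costs $m\log n$. Instead, we store random walks. If a piece of a walk has about $a$ steps, and exactly one of them is violated, by a factor well above $a$, then the two ends of the piece reveal this. One comparison thus tests $a$ edges. Two violated steps could cancel each other, and $F$ depends on earlier tests of the same walks. Section 2 deals with both problems.

### 1.1 Related Work

**Metric Tree Embeddings.** Sequentially, expected stretch $O(\log n)$ is achieved in time $O(m\log^3n)$ by Mendel and Schwob [MS09] and in time $O(m\log n)$ by Blelloch, Gu, and Sun [BGS17]. In parallel, Blelloch, Gupta, and Tangwongsan [BGT12] handle explicit metrics with $\tilde O(n^2)$ work. Becker, Emek, and Lenzen [BEL20] obtain stretch $O(\log^2n)$ from approximate shortest paths. The closest results to ours are [FL18] and [KPR25]. For the variant in which $T$ must be a spanning tree, which we do not address, see [AN19, Haj26].

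**Random Shifts.** Section 3 builds on the clustering of Miller, Peng, and Xu [MPX13]. Leaving nodes near cluster boundaries unclustered is an idea of [BEL20]. That the distances to the centers telescope over the scales is shown in [CD21, KPR25]. We need versions of these facts for sets of nodes, expressed in terms of $F$, and prove them below. Choosing among nearby candidates by a random radius and a random order is due to Calinescu, Karloff, and Rabani [CKR04].

**Sampling Constraints.** That a solution for a random sample of constraints violates few others is a principle of Clarkson [Cla95]. Assadi, Hoppenworth, and Sundaresan [AHS25] compute shortest paths in the streaming model from a spanner and repeated samples that favor violated edges. Our rounds resemble theirs, but cannot afford a pass over the edges. Random walks are used as group tests by Cheraghchi et al. [CKMS12], in a setting where defects are fixed and do not cancel.

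**Reducing the Number of Nodes.** Moving nodes to sampled terminals appears in the subemulators of Andoni, Stein, and Zhong [ASZ20]. Our lists are contained in bunches in the sense of Thorup and Zwick [TZ05]. We compute them in a metric rescaled by the distance to the terminals, as is common in Lipschitz extension [LN05].

### 1.2 Notation and Preliminaries

The input $G$ is simple, connected, and undirected. After scaling, its weights lie in $[1,\omega_{\max}]$ with $\omega_{\max}\in\operatorname{poly}n$. We assume that $n$ is sufficiently large. The notation $\tilde O$ hides polylogarithmic factors in $n$. We write $\|\cdot\|$ for the maximum norm and
$$\operatorname{osc}(F,A):=\max_{u,v\in A}\|F(u)-F(v)\|.$$
By the triangle inequality, it suffices to bound the expected stretch of edges.

**Model of Computation.** We use a randomized arbitrary-write CRCW PRAM. A word holds $\Theta(\log n)$ bits or one number. As usual in this area, weights and samples of continuous distributions are treated as exact numbers, with unit-cost arithmetic and rounding. We never pack more than $O(\log n)$ bits into a word. Prefix sums and grouping by key [GSSB15] take linear expected work and polylogarithmic depth.

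**Probability.** An event holds *with high probability (w.h.p.)* if it fails with probability at most $n^{-c}$, for a constant $c$ of our choice. If a check fails, or the algorithm exceeds its depth bound or a polynomial work bound, it outputs a star with edge weights $n\omega_{\max}$. All our trees have polynomial expected diameter, regardless of such failures. Hence failures of w.h.p. events do not affect our asymptotic bounds on expected stretch and work.

**Known Results.** We use three algorithms as black boxes.

**Fact 1.1** ([RHMGZ23, Theorem 1.2]). *Consider an undirected graph with $M$ edges and positive weights $\omega$ of polynomial ratio, a source, and $\hat\varepsilon\in(0,1]$. One can deterministically compute weights $\omega\le\omega'\le(1+\hat\varepsilon)\omega$, together with exact distances and a shortest path tree from the source under $\omega'$. The depth is $(\hat\varepsilon^{-1}\log n)^{O(1)}$ and the work is $M(\hat\varepsilon^{-1}\log n)^{O(1)}$.*

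The cited theorem has integer weights. Scaling and rounding up gives this form.

**Fact 1.2** ([MPVX15, Theorem 1.1]). *Consider a graph with node set $S$, $M$ edges, and weights of polynomial ratio. With $O(M)$ work and polylogarithmic depth, one can compute a subgraph with $\tilde O(|S|)$ edges in expectation that w.h.p. preserves all distances up to a factor $O(\log n)$.*

**Fact 1.3** ([MS09, Theorem 2]). *For a connected graph with $n'$ nodes, $m'$ edges, and arbitrary positive weights, a tree embedding of expected stretch $O(\log n')$ can be sampled in $O(m'\log^3n')$ expected sequential time.*

## 2 Group Testing for Lipschitz Constraints

Throughout this section, $\Gamma$ is a connected loopless multigraph on a set $S$ of at most $n$ nodes. It has $M\in\operatorname{poly}n$ edges, whose weights are powers of two in $[1,\operatorname{poly}n]$.

Under a map $F\colon S\to\mathbb R^{O(\log n)}$, the *load* of an edge $e=\{u,v\}$ is
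$$\operatorname{load}(e):=\|F(u)-F(v)\|/\omega(e).$$
The edge is *violated* if its load exceeds $3$.

A *sampler* is a randomized procedure that receives a connected spanning subgraph $H\subseteq\Gamma$ and returns such a map, with load at most $1$ on all edges of $H$. It uses $\tilde O(|E(H)|)$ work and polylogarithmic depth w.h.p.

**Theorem 2.1.** *For every sampler there is a constant $c$ with the following property. Given $\Gamma$ and an integer $1\le t\le\log n$, one can compute a random subgraph $H$, which w.h.p. is an $O(\log n)$-spanner of $\Gamma$, with polylogarithmic depth and expected work*
$$O(Mt\log\log n+|S|\log^cn).$$
*If $F$ is then sampled on $H$, every edge $e$ of $\Gamma$ satisfies*
$$\mathbb E\big[\operatorname{load}(e)\cdot\mathbf 1\{\operatorname{load}(e)\ge27\}\big]\in O(1/t),$$
*where the expectation is over both $H$ and $F$.*

### 2.1 The Initial Subgraph and the Test

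Let $H_0$ consist of the spanner from Fact 1.2 and a sample that contains each edge independently with probability $1/P$. The parameter $P\in\operatorname{polylog}n$ is fixed in Lemma 2.4.

Let $b\in\Theta(\log n)$ be a power of two that bounds the stretch of the spanner. We assume from now on that this bound holds. If $F$ is sampled on any $H\supseteq H_0$, then all loads are at most $b$.

**Lemma 2.2.** *W.h.p., every map $F$ with load at most $1$ on $H_0$ violates at most $Y\in O(P|S|\log^2n)$ edges.*

*Proof.* Translate $F$ so that a fixed node is mapped to $0$, and round all coordinates down to integers. The result $\hat F$ has polynomially bounded entries, so there are $2^{O(|S|\log^2n)}$ candidates for it. Rounding changes differences by less than $1$. Hence the endpoints of a violated edge $e$ differ by more than $2\omega(e)$ under $\hat F$, and those of a sampled edge do not.

If a candidate has more than $Y$ edges with such a difference, the sample misses all of them with probability at most $e^{-Y/P}$. A union bound finishes the proof. ∎

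**Lemma 2.3.** *Given $F$, a randomized preprocessing with $\tilde O(|S|)$ work and polylogarithmic depth allows the following test in constant time. Its input consists of $u,v\in S$ and a power of two $\rho\in[1,\operatorname{poly}n]$.*

1. *If $\|F(u)-F(v)\|\le3\rho$, the test never fires.*
2. *If $\|F(u)-F(v)\|\ge24\rho$, it fires with probability at least $1/4$.*

*Proof.* Draw $\zeta\in[0,1/3]$ uniformly. For all $u$ and $\rho$, store the digits $\lfloor\zeta F_i(u)/\rho\rfloor\bmod 8$ of all coordinates $i$ in $O(1)$ words. The test fires if, in some coordinate, the digits of $u$ and $v$ have cyclic distance at least $2$. This takes $O(1)$ lookups in a table of size $O(\sqrt n)$, which we build once at the start of the whole algorithm.

In the first case, the scaled coordinates differ by at most $1$, and so do their floors. In the second case, some scaled difference is uniform on $[0,a]$ with $a\ge8$. With probability at least $1/4$ it lies in $[2,6]$ modulo $8$, and then so does the difference of the floors. ∎

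### 2.2 The Algorithm

Set
$$N:=bt,\qquad\gamma:=\lceil4\ln N\rceil,\qquad p^*:=1/(\gamma N).$$
Let $\Gamma_r$ be the subgraph formed by the $M_r$ edges of weight $r$.

For each $r$, we store $\lceil4\gamma M_r/b\rceil$ independent random walks of $b$ steps in $\Gamma_r$. The first step of a walk is a uniformly random directed edge. For every power of two $B\le b$, we split each walk into $b/B$ consecutive *windows* of $B$ steps.

Starting from $H=H_0$, we perform $N$ rounds. Each uses fresh randomness and consists of the following steps.

1. Sample $F$ on $H$, and prepare the test of Lemma 2.3.
2. For each $r$ and $u\in S$, let $p_{u,r}$ be the probability that a $b$-step random walk from $u$ in $\Gamma_r$ uses a violated edge. Estimate it from $O(\log n/p^*)$ new walks. If the estimate is at least $p^*/2$, add all edges of $\Gamma_r$ at $u$ to $H$.
3. Select each window of $B$ steps independently with probability $B/(b\gamma)$. If a selected window lies in $\Gamma_r$, test its endpoints with $\rho=Br$. If the test fires, add the *entire stored walk* to $H$.

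The output is the graph $H$ at the start of a uniformly random round.

By Chernoff's bound, Step 2 w.h.p. adds the edges at $u$ if $p_{u,r}>p^*$, and does not if $p_{u,r}<p^*/4$.

**Lemma 2.4.** *For a suitable $P\in\operatorname{polylog}n$, the algorithm has the depth and work claimed in Theorem 2.1.*

*Proof.* We first bound the size of $H$. Every step of a walk started from the degree distribution is a uniformly random edge. Hence
$$\sum_{r,u}\deg_{\Gamma_r}(u)\,p_{u,r}\le2bY,$$
and Step 2 adds at most $8bY/p^*$ edges per round.

A test fires only if its window contains a violated edge. W.h.p., each edge lies on $O(\log n)$ stored walks, so Step 3 adds $O(bY\log n)$ edges per round. The expected size of $H$ is therefore always at most $M/P+\tilde O(P|S|)$.

Apart from selecting and testing windows, all rounds together take $\tilde O(M/P+P|S|)$ work. The hidden exponents do not depend on $P$, so we can choose $P$ to make the first term $O(M)$.

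The stored walks have $O(\gamma M+b\log n)$ steps in total, and there are at most twice as many windows as steps. Over all rounds, a window of $B$ steps is selected $tB/\gamma$ times in expectation. Each of the $O(\log\log n)$ values of $B$ thus causes $O(tM)+\operatorname{polylog}n$ tests. For each window we generate its rounds in advance, by geometrically distributed skips, and then group the selections by round. The work for this is linear in the number of windows and tests.

There are polylogarithmically many rounds, each of polylogarithmic depth. ∎

### 2.3 Bounding the Load

Fix an edge $e=\{u,v\}$ of weight $r$. Let $\mathcal W$ be the set of indices of the stored walks that use $e$. We call $e$ *hidden* in a round if all of the following hold:

- $e$ is violated;
- $p_{u,r}\le p^*$ and $p_{v,r}\le p^*$;
- $|\mathcal W|<\gamma$, or some walk in $\mathcal W$ has at least two steps along violated edges.

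**Lemma 2.5.** *In any fixed round, $e$ is hidden with probability at most $21/N$.*

*Proof.* If $e$ is violated, then $p_{u,r}\ge1/\deg_{\Gamma_r}(u)$, and likewise for $v$. So we may assume that both degrees are at least $1/p^*\ge2b$.

Any fixed step of a stored walk uses $e$ with probability $1/M_r$. Given that it does, the reversed earlier part and the later part are independent random walks from the two endpoints of $e$. Each of their steps uses $e$ with probability at most $p^*$. Therefore
$$\frac b{2M_r}\le\mathbb P[\text{a stored walk uses }e]\le\frac b{M_r}.\tag{2.1}$$
It follows that $2\gamma\le\mathbb E|\mathcal W|\le5\gamma$. By Chernoff's bound, $\mathbb P[|\mathcal W|<\gamma]\le e^{-\gamma/4}\le1/N$.

Now consider a *shadow run*, which uses the same randomness but ignores all tests on the walks in $\mathcal W$. In the real run, such a test has an effect only if it fires, and then it adds $e$ to $H$. So if $e$ is violated in some round of the real run, both runs have the same map $F$ in that round.

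Condition on $\mathcal W$ and on the shadow run. The walks in $\mathcal W$ are still independent random walks, conditioned only on using $e$. Suppose that the shadow map violates $e$ and has $p_{u,r},p_{v,r}\le p^*$. An unconditioned walk uses $e$ and has a second violated step with probability at most $(b/M_r)\cdot2p^*$. By (2.1), a walk in $\mathcal W$ has two violated steps with probability at most $4p^*$.

Altogether, $e$ is hidden with probability at most $1/N+4p^*\,\mathbb E|\mathcal W|\le21/N$. ∎

*Proof of Theorem 2.1.* Let $a_\tau\le b$ be the load of $e$ in round $\tau$. Condition on the stored walks, the earlier rounds, and the map $F$ of round $\tau$. Suppose that $a_\tau\ge27$ and that $e$ is not hidden. Then $e\notin H$, and we claim that $e$ is added in this round with probability $\Omega(a_\tau/b)$.

If $p_{u,r}>p^*$ or $p_{v,r}>p^*$, Step 2 adds $e$ w.h.p. Otherwise, $e$ is the only violated step of at least $\gamma$ stored walks. Let $B$ be the largest power of two with $B\le a_\tau/27$. Each of these walks has a window of $B$ steps that contains $e$. The $F$-values of its endpoints differ by at least
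$$(a_\tau-3B)\,r\ge24Br.$$
One of these windows is selected with probability at least $1-e^{-B/b}\ge B/(2b)$. Since $\zeta$ is independent of the selection, the first selected window fires with probability at least $1/4$. This proves the claim.

The edge joins $H$ at most once, so
$$\sum_{\tau=1}^N\mathbb E\big[a_\tau\mathbf 1\{a_\tau\ge27\text{ and }e\text{ is not hidden in round }\tau\}\big]\in O(b).$$
By Lemma 2.5, the rounds in which $e$ is hidden contribute at most $21b$ in total. A map sampled on the output graph has the same distribution as the map of a uniformly random round. Dividing by $N=bt$ gives the bound on the load. Lemma 2.4 gives the depth and work. ∎

## 3 Labeling Sets of Terminals

We now describe the sampler. Along with $F$, it produces one clustering of $S$ per distance scale, and a rule that assigns clusters to *sets* of terminals.

The *levels* are the $O(\log n)$ integers $j$ with
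$$\lfloor\log_2(1/\log n)\rfloor\le j\le J:=\lceil\log_2(20n\omega_{\max})\rceil.$$
The symbol $\bot$ stands for "no label."

**Lemma 3.1.** *There is a sampler that, independently for each level $j$, produces two coordinates of $F$ and a rule $\lambda_j$. The rule maps each nonempty $A\subseteq S$ to a label or to $\bot$, and can be evaluated in time $O(|A|^2)$. Each label $a$ comes with a number $D(a)$. Write $\lambda_j(u):=\lambda_j(\{u\})$, and call $A$ "uniform at level $j$" if $\lambda_j(u)$ is the same for all $u\in A$. The following always holds.*

1. *Two terminals with label $a$ are within distance $D(a)$ in $H$. If $\lambda_j(A)\ne\bot$, then it is the label of a member of $A$. If $A$ is uniform, then $\lambda_j(A)$ is the common value.*

*Now fix $H$ and $A$, and let $\Omega:=\mathbb E[\operatorname{osc}(F,A)]$.*

2. *$A$ is not uniform at level $j$ with probability $O(\Omega/2^j)$.*
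3. *$\mathbb P[\lambda_j(A)=\bot]\le1/3$.*
4. *There are $g_j\ge0$ with $\sum_jg_j\in O(\log n)$ such that the maximum of $D(\lambda_j(u))$ over the labeled $u\in A$ has expectation $O(g_j2^j+\Omega)$. An empty maximum counts as $0$.*
5. *Fix a sequence $u_1,\dots,u_s$ that lists $A$, possibly with repetitions, and let $A_i:=\{u_1,\dots,u_i\}$. There is a set $I$ of indices, determined by level $j$, with $\mathbb E|I|\in O(\Omega/2^j)$ and the following property. If $1\le i\le i'\le s$ and $I\cap(i,i']=\emptyset$, then $\lambda_j$ has the same value on all sets between $A_i$ and $A_{i'}$.*

### 3.1 The Construction

Fix a level $j$. Let $\Delta:=2^j$ and $\xi:=1/20$.

**Centers.** Draw independent exponential variables $\delta_c$ of mean $1$ for $c\in S$, and let $\delta^*$ be their maximum. For the analysis, define
$$\psi_\Delta(u):=\max_{c\in S}\big(\delta_c-d_H(u,c)/\Delta\big).$$
Join a new source to each $c$ by an edge of weight $\Delta(1+\delta^*-\delta_c)$, and apply Fact 1.1 with $\hat\varepsilon=\xi/(1+\delta^*)$. W.h.p., $\delta^*\in O(\log n)$.

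Let $\varphi(u)$ be the returned distance of $u$. Let the *center* $c(u)$ be the first terminal on the tree path from the source to $u$, and let $\tilde d(u):=\varphi(u)-\varphi(c(u))$. The exact distance from the source to $u$ is $\Delta(1+\delta^*-\psi_\Delta(u))\le\Delta(1+\delta^*)$. Hence
$$0\le\varphi(u)/\Delta-\big(1+\delta^*-\psi_\Delta(u)\big)\le\xi,\tag{3.1}$$
$$\tilde d(u)\ge d_H(u,c(u)),\qquad\delta_{c(u)}-\tilde d(u)/\Delta\ge\psi_\Delta(u)-\xi.\tag{3.2}$$

**Boundaries.** Start again from $H$ and add a source, joined to every terminal with weight $\xi\Delta$. For each edge $e$ of $H$ whose endpoints have different centers, also join the source to both endpoints with weight $\omega(e)/2$. Apply Fact 1.1 with $\hat\varepsilon=1$, and let $\beta(u)$ be half the returned distance.

**Coordinates.** Draw independent uniform signs $\chi_c$. The two coordinates of this level are $\varphi(u)/2$ and $\chi_{c(u)}\beta(u)$.

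Both $\varphi/2$ and $\beta$ change by at most $\omega(e)$ along an edge $e$ of $H$. If the endpoints of $e$ have different centers, both have $\beta\le\omega(e)/2$. Thus all edges of $H$ have load at most $1$, and we have a sampler.

**Labels.** Draw $\theta\in(0,\xi\Delta/2)$ and $\theta'\in(0,1)$ uniformly. Set
$$\lambda_j(u):=\begin{cases}\big(j,\ c(u),\ \lfloor\varphi(u)/\Delta+\theta'\rfloor\big)&\text{if }\beta(u)\ge\theta,\\ \bot&\text{otherwise.}\end{cases}$$
Let $D(a):=2\max\{\tilde d(u):\lambda_j(u)=a\}$.

Order the labels uniformly at random, and put $\bot$ last. For a nonempty set $A$, define three statistics:

- $\operatorname{first}(A)$ is the first of the values $\lambda_j(u)$, $u\in A$;
- $\nu(A):=\lceil\log_2|\{\lambda_j(u):u\in A\}|\rceil$;
- $\kappa(A):=\lfloor\operatorname{osc}(\varphi,A)/\Delta\rfloor$.

Each is monotone under inclusion. Finally, set
$$\lambda_j(A):=\begin{cases}\operatorname{first}(A)&\text{if }\nu(A)\le4\kappa(A)+8,\\ \bot&\text{otherwise.}\end{cases}$$

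### 3.2 The Analysis

We need a standard property of exponential variables, compare [MPVX15, Lemma 2.2].

**Lemma 3.2.** *Let $X_c:=\delta_c-a_c$ for fixed reals $a_c$, and let $Q(h):=|\{c:X_c\ge\max_{c'}X_{c'}-h\}|$. Then $\mathbb P[Q(h)>i]\le(1-e^{-h})^i$ for all integers $i\ge1$.*

*Proof.* We may assume that there are more than $i$ variables. Condition on the set of indices of the $i$ largest ones, and on the values of all others. Let $x$ be the largest of these other values. The top $i$ variables are now independent, each conditioned on exceeding $x$. By memorylessness, each is at most $x+h$ with probability at most $1-e^{-h}$. The event $Q(h)>i$ requires this of all of them. ∎

*Proof of Lemma 3.1.* Property (1) follows from (3.2) and the definitions.

*Property (2).* Condition on the shifts $\delta_c$. If $A$ is not uniform, one of three events occurs.

- Some members are labeled and some are not. This has probability at most $2\operatorname{osc}(\beta,A)/(\xi\Delta)$, and $\operatorname{osc}(\beta,A)\le\operatorname{osc}(F,A)$.
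- Two members differ in $\lfloor\varphi/\Delta+\theta'\rfloor$. This has probability at most $\operatorname{osc}(\varphi,A)/\Delta$.
- All members are labeled, but their centers are not all equal. Fix $u,v\in A$ with $c(u)\ne c(v)$. The event has probability at most $2\min\{\beta(u),\beta(v)\}/(\xi\Delta)$. The signs of the two centers differ with probability $1/2$, so the conditional expectation of $\operatorname{osc}(F,A)$ is at least $(\beta(u)+\beta(v))/2$.

Averaging over the shifts gives the claim.

*Property (3).* Fix $u\in A$ and apply Lemma 3.2 with $a_c=d_H(u,c)/\Delta$. With probability at least $3/4$, the largest $X_c$ exceeds all others by more than $5\xi=1/4$. In that case, (3.2) shows that all terminals within distance $2\xi\Delta$ of $u$ have the same center.

Consequently, if the endpoints of an edge $e$ of $H$ have different centers, each endpoint $v$ satisfies $d_H(u,v)+\omega(e)>2\xi\Delta$. So $u$ has distance at least $\xi\Delta$ from the second source, and $\beta(u)\ge\xi\Delta/2\ge\theta$. This shows that $\mathbb P[\operatorname{first}(A)=\bot]\le1/4$.

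Next, apply Lemma 3.2 with $a_c=d_H(A,c)/\Delta$. The probability that $Q(h)>8^h$ for some integer $h\ge2$ is at most
$$\sum_{h\ge2}\exp\big(-(8/e)^h\big)<1/12.$$
Suppose that this does not happen, and let $h:=\kappa(A)+2$. By (3.1) and (3.2), every $v\in A$ satisfies
$$X_{c(v)}\ge\psi_\Delta(v)-\xi\ge\max_cX_c-\operatorname{osc}(\varphi,A)/\Delta-2\xi\ge\max_cX_c-h.$$
So the members of $A$ have at most $8^h$ centers. They have at most $h$ values of $\lfloor\varphi/\Delta+\theta'\rfloor$. The number of values $\lambda_j(v)$ is thus at most $1+h8^h\le16^h$, which gives $\nu(A)\le4\kappa(A)+8$. In total, $\mathbb P[\lambda_j(A)=\bot]\le1/4+1/12=1/3$.

*Property (4).* The values $\tilde d$ of two terminals with the same label differ by at most $\Delta$. Hence $D(\lambda_j(u))\le2\tilde d(u)+2\Delta$.

Define $\psi_{2\Delta}$ with the same shifts as $\psi_\Delta$. By (3.2),
$$\psi_{2\Delta}(u)\ge\delta_{c(u)}-\frac{\tilde d(u)}{2\Delta}\ge\psi_\Delta(u)-\xi+\frac{\tilde d(u)}{2\Delta}.$$
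Together with (3.1), this gives, for all $u\in A$,
$$\frac{\tilde d(u)}{2\Delta}\le\max_A\psi_{2\Delta}-\max_A\psi_\Delta+\frac{\operatorname{osc}(\varphi,A)}\Delta+2\xi.$$
The numbers $\mu_j:=\mathbb E[\max_A\psi_{2^j}]$ are nondecreasing in $j$ and lie in $[0,1+\ln n]$. Take $g_j:=1+\mu_{j+1}-\mu_j$.

*Property (5).* If $A$ is uniform, take $I=\emptyset$. Otherwise, let $\nu^*:=4\kappa(A)+8$. Let $I$ contain each $i\ge2$ such that $\nu(A_{i-1})\le\nu^*$ and one of the three statistics differs between $A_{i-1}$ and $A_i$.

Suppose that $I\cap(i,i']=\emptyset$. If $\nu(A_i)>\nu^*$, then all sets between $A_i$ and $A$ are mapped to $\bot$. Otherwise, induction shows that the statistics of $A_i,\dots,A_{i'}$ coincide. By monotonicity, all sets between $A_i$ and $A_{i'}$ share these statistics.

It remains to bound $|I|$. Changes of $\kappa$ and $\nu$ contribute at most $\kappa(A)+\nu^*+1$ indices. A change of $\operatorname{first}$ contributes only if one of the first $2^{\nu^*}+1$ distinct labels of the sequence precedes all earlier ones in the random order. For the $h$-th label this has probability $1/h$, so there are $O(\nu^*)$ such changes in expectation. Thus
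$$\mathbb E|I|\in O\big(\mathbb E[\kappa(A)]+\mathbb P[A\text{ is not uniform}]\big)\subseteq O(\Omega/\Delta).\qquad∎$$

## 4 The Terminal Graph

Theorem 2.1 is efficient if there are few nodes. This section reduces the number of nodes by a polylogarithmic factor.

Assume that $G$ has maximum degree $3$, and fix a constant $\varepsilon\in(0,1]$. Let $\Lambda:=\lceil\log^{\varepsilon/3}n\rceil$ and $k:=\log^{c'}n$. The constant $c'$ is so large that all terms $\tilde O(|S|)$ arising from Sections 2 and 3 are $O(n)$ when $|S|\le2n/k$.

### 4.1 Terminals and Local Scales

Put each node into $S$ independently with probability $1/k$. W.h.p., $n/(2k)\le|S|\le2n/k$, and for every $x$ at most $k'\in O(k\log n)$ nodes $y$ satisfy $d_G(x,y)<d_G(x,S)$. We fix such a set $S$.

**Lemma 4.1.** *With $O(n\log\log n)$ expected work and polylogarithmic depth, one can compute for each node $x$ a terminal $\pi(x)$ and a number $R(x)$ such that*
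$$d_G(x,\pi(x))\le R(x)\le2d_G(x,S).$$

*Proof.* Run Dijkstra's algorithm from $S$, rounding the result of each relaxation up to a power of $1+1/(2k')$. Let $R(x)$ be the final value of $x$, and $\pi(x)$ the terminal from which it originates. A shortest path from $x$ to $S$ has at most $k'$ edges, so rounding loses a factor of at most $e^{1/2}<2$.

There are $O(k'\log n)$ possible values, and each relaxation leads to a strictly larger one. We can therefore settle all nodes of the same value in parallel. Each edge is relaxed twice, and rounding takes one binary search. ∎

For an edge $e=\{x,y\}$, let
$$R_e:=\omega(e)+R(x)+R(y),\qquad\ell(e):=\omega(e)/R_e.$$
Let $d_\ell$ be the shortest path metric of the lengths $\ell$.

**Lemma 4.2.** *A path from $x$ to $y$ of $\ell$-length at most $1/21$ has weight at most $R(x)/4$. If such a path exists, then*
$$R(x)/4\le R(y)\le3R(x)\qquad\text{and}\qquad d_G(x,\pi(y))\le4R(x).$$
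*For each $x$, there are at most $k'$ such nodes $y$.*

*Proof.* Let the path have weight $W>0$. Each of its nodes $z$ has $R(z)\le2R(x)+2W$, so each of its edges has $R_e\le4R(x)+5W$. Hence $W/(4R(x)+5W)\le1/21$, which gives
$$W\le R(x)/4\le d_G(x,S)/2.$$
This bounds the number of nodes $y$. It also shows that $d_G(y,S)$ lies between $\frac12d_G(x,S)$ and $\frac32d_G(x,S)$. The remaining claims follow from Lemma 4.1. ∎

### 4.2 Short Lists

Let $q:=\lceil\log k'/\log\Lambda\rceil\in O(1/\varepsilon)$ and $\eta:=1/(21(q+1))$. Give each node $c$ an independent *rank* in $\{0,\dots,q\}$ with $\mathbb P[\operatorname{rank}(c)\ge i]=\Lambda^{-i}$. Define
$$\operatorname{score}(x,c):=\eta\operatorname{rank}(c)-d_\ell(x,c),$$
$$\operatorname{gap}(x,c):=\max_{c'}\operatorname{score}(x,c')-\operatorname{score}(x,c).$$
The *list* of $x$ is $L(x):=\{c:\operatorname{gap}(x,c)<\eta\}$. Let $c^*(x)$ be a node with gap $0$.

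The maximum score is nonnegative, so every $c\in L(x)$ has $d_\ell(x,c)<1/21$. Moreover, for each edge $e=\{x,y\}$ and each $c$,
$$|\operatorname{gap}(x,c)-\operatorname{gap}(y,c)|\le2\ell(e).\tag{4.1}$$

**Lemma 4.3.** *Each list satisfies $\mathbb E[|L(x)|^2]\in O(\Lambda^2)$. All lists and their gaps can be computed with $O(n\Lambda\log\log n)$ expected work and polylogarithmic depth.*

*Proof.* Let $\mathcal B(x)$ contain the nodes $c$ with $d_\ell(x,c)\le1/21$ that are strictly closer to $x$, under $d_\ell$, than all nodes of higher rank. A node of higher rank that is at least as close as $c$ outscores $c$ by at least $\eta$. Hence $L(x)\subseteq\mathcal B(x)$.

For $i<q$, scan the nodes of rank at least $i$ by increasing distance from $x$. The members of $\mathcal B(x)$ of rank $i$ come before the first node of higher rank. Their number is thus dominated by a geometric variable of mean $\Lambda$. The number of members of rank $q$ is binomial with mean at most $k'\Lambda^{-q}\le1$. As $q\in O(1)$, we obtain $\mathbb E[|\mathcal B(x)|^2]\in O(\Lambda^2)$.

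If $c\in\mathcal B(x)$, then $c\in\mathcal B(y)$ for all $y$ on an $\ell$-shortest path from $c$ to $x$. We process the ranks in decreasing order. All nodes $c$ of the current rank run Dijkstra's algorithm in parallel, expanding only the nodes $x$ with $c\in\mathcal B(x)$. This condition can be evaluated, since the earlier stages provide the distance from $x$ to the higher ranks whenever it is at most $1/21$.

Each search expands at most $k'$ nodes, at cost $O(\log k')$ per node. Grouping the results by $x$ gives the sets $\mathcal B(x)$, and from them the lists. ∎

The searches find a path from $x$ to each $c\in L(x)$. We check that these paths satisfy the bounds on weight and on $R$ from Lemma 4.2. This makes the lower bound on tree distances hold even for a bad choice of $S$.

### 4.3 Sparsifying the Terminal Graph

The *terminal graph* $\Gamma$ on $S$ has the following edges:

- for each node $x$ and $c\in L(x)$, an edge $\{\pi(c^*(x)),\pi(c)\}$ of weight $8R(x)$;
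- for each edge $e=\{x,y\}$ of $G$, an edge $\{\pi(c^*(x)),\pi(c^*(y))\}$ of weight $4R_e$.

We drop loops and round weights up to powers of two. By Lemma 4.2, $d_\Gamma\ge d_G$ on $S$. Each terminal $u$ has $L(u)=\{u\}$ and $\pi(u)=u$, so $\Gamma$ is connected. Its expected number of edges is $O(n\Lambda)$.

Apply Theorem 2.1 with $t=\Lambda$ and the sampler of Lemma 3.1 to obtain $H$. Then run the sampler once more on $H$ to obtain $F$ and the rules $\lambda_j$. For an edge $e=\{x,y\}$ of $G$, define
$$A_e:=\pi(L(x)\cup L(y)),\qquad s_e:=|L(x)|+|L(y)|,\qquad\Omega_e:=\mathbb E[\operatorname{osc}(F,A_e)\mid\text{ranks},H].$$

**Lemma 4.4.** *We have $\mathbb E[\Omega_e]\in O(R_e)$ and $\mathbb E[s_e\Omega_e]\in O(\Lambda R_e)$. Whenever $H$ is an $O(\log n)$-spanner, also $\Omega_e\in O(R_e\log n)$ and $\operatorname{osc}(F,\pi(L(x)))\in O(R(x)\log n)$.*

*Proof.* The nodes $x,y$ and the edge $e$ create at most $s_e+1$ edges of $\Gamma$, each of weight $O(R_e)$. Any two members of $A_e$ are connected by at most three of these edges. Their maximum load is at most $27$ plus the sum of those loads that are at least $27$. By Theorem 2.1,
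$$\mathbb E[\Omega_e\mid\text{ranks}]\in O\big(R_e(1+s_e/\Lambda)\big).$$
The first two claims now follow from Lemma 4.3. The other two hold because all loads are $O(\log n)$. ∎

## 5 Tree Construction

We group the nodes of $G$ into small cells, arrange the cells by their labels, and embed each cell separately.

### 5.1 The Tree

**Cells.** Draw $U\in[\eta/3,2\eta/3]$ uniformly, and let
$$Z_x:=\{c:\operatorname{gap}(x,c)<U\}\subseteq L(x).$$
Nodes with the same set $Z_x=Z$ form the *cell* of $Z$. Choose some $c_Z\in Z$, and set
$$r_Z:=\max\{R(c_Z),1\},\qquad j_Z:=\lfloor\log_2(r_Z/\log n)\rfloor.$$
By Lemma 4.2, a cell has at most $k'$ members. Each member is within distance $r_Z$ of $c_Z$, and within distance $16r_Z$ of every terminal in $\pi(Z)$.

**The trie.** The *string* of a cell is
$$\big(\lambda_J(\pi(Z)),\ \lambda_{J-1}(\pi(Z)),\ \dots,\ \lambda_{j_Z}(\pi(Z))\big).$$
Form the trie of all these strings, and assign *heights* to its nodes. The root has height $2^{J+1}$. A child reached by $\bot$ has the height of its parent. A child reached by a label $a$ has the minimum of $D(a)$ and the height of its parent. The weight of a trie edge is the difference of the two heights plus $1$.

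**Local trees.** For each cell, take the subgraph of $G$ that it induces. Choose one member as *anchor*, and join it to all other members by edges of weight $2r_Z$. This does not shorten any distance. Embed the resulting graph into a tree by Fact 1.3.

We restart this embedding whenever it takes more than twice its expected time. That at most doubles its expected stretch, which is $O(\log\log n)$, and gives polylogarithmic depth w.h.p.

Finally, join the anchor to the trie node at which the string of its cell ends. If that node has height $h$, the new edge has weight $h+16r_Z$. The resulting tree is $T$.

**Lemma 5.1.** *For all $x,y\in V$, we have $d_T(x,y)\ge d_G(x,y)$.*

*Proof.* Within a cell, this follows from Fact 1.3. Otherwise, let $h$ be the height of the lowest common trie node of the two strings. Then
$$d_T(x,y)\ge2h+16r_{Z_x}+16r_{Z_y}.$$
If $h=2^{J+1}$, this exceeds the diameter of $G$. Otherwise, $h=D(a)$ for a label $a$ that occurs in both strings. By Lemma 3.1(1), some $u\in\pi(Z_x)$ and $v\in\pi(Z_y)$ satisfy $d_G(u,v)\le d_H(u,v)\le h$. The triangle inequality finishes the proof. ∎

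### 5.2 Building the Tree is Efficient

Writing down all strings would take $\Theta(\log n)$ work per cell. We avoid this because each string nearly coincides with a prefix of the string of a terminal.

**Lemma 5.2.** *Given the lists and the rules $\lambda_j$, the tree $T$ can be built with polylogarithmic depth and expected work $O(n\Lambda^2\log\log n)$.*

*Proof.* To form the cells, sort each set $Z_x$ and group the nodes by one position at a time. The local trees take $O(n(\log\log n)^3)$ expected work.

Next, build the trie of the full strings of the terminals with $O(|S|\log n)$ work. Record the trie node of each terminal at each level.

For a cell, let $j^+$ be the highest level at which $\pi(Z)$ is not uniform, or $-\infty$ if there is none. Binary search in the terminal trie finds $j^+$ with $O(|Z|\log\log n)$ work. Above level $j^+$, the string of the cell agrees with that of any terminal in $\pi(Z)$. So we evaluate $\lambda_j(\pi(Z))$ only for $j_Z\le j\le j^+$.

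Condition on the ranks, $H$, and $U$. By Lemmas 3.1(2) and 4.4,
$$\mathbb P[j^+\ge j]\in O(r_Z\log n/2^j).$$
Since $2^{j_Z}>r_Z/(2\log n)$, we evaluate $O(\log\log n)$ entries in expectation, each at cost $O(|Z|^2)$. We insert them into the trie level by level, grouping them by parent node and label. Lemma 4.3 gives the claimed bound. ∎

### 5.3 The Expected Stretch

**Lemma 5.3.** *Every edge $e=\{x,y\}$ of $G$ satisfies $\mathbb E[d_T(x,y)]\in O(\omega(e)\log n)$.*

*Proof.* Condition on the ranks and on $H$. Abbreviate $\ell=\ell(e)$, $s=s_e$, and $\Omega=\Omega_e$. For every level $j$, let $\mathcal E_j$ be the event that $\lambda_j(\pi(Z_x))\ne\lambda_j(\pi(Z_y))$.

*Step 1: separation probabilities.* We claim that
$$\mathbb P[Z_x\ne Z_y]\in O(\ell s),\qquad\mathbb P[\mathcal E_j]\in O\big(\ell\min\{s,\Omega/2^j\}\big).\tag{5.1}$$
Note that $\mathcal E_j$ implies $Z_x\ne Z_y$.

Suppose first that $\ell>\eta/12$. The first bound is then trivial. The second follows from Lemma 3.1(2), because $\mathcal E_j$ implies that $A_e$ is not uniform.

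Now let $\ell\le\eta/12$. Order $L(x)$ as $c_1,c_2,\dots$ by increasing gap. By (4.1), both $Z_x$ and $Z_y$ lie between two nonempty prefixes of this sequence: the one with gaps below $U-2\ell$, and the one with gaps below $U+2\ell$. A fixed gap lies in $[U-2\ell,U+2\ell)$ with probability at most $12\ell/\eta$. This gives the first bound.

Apply Lemma 3.1(5) to $\pi(c_1),\pi(c_2),\dots$. The event $\mathcal E_j$ requires that the gap of some $c_i$ with $i\in I$ lies in this interval. As $I$ is independent of $U$, the second bound follows.

*Step 2: heights.* For $j\le J+1$, let $h_j$ be the minimum of $2^{J+1}$ and the numbers $D(\lambda_i(\pi(Z_x)))$, over the levels $i\ge j$ at which $\pi(Z_x)$ has a label. Given $U$, it depends only on the levels $i\ge j$.

Take the numbers $g_i$ from Lemma 3.1(4) for the set $A_e$, and let $g_{J+1}:=1$. By Lemma 3.1(3), the levels $j,\dots,i-1$ all yield $\bot$ with probability at most $3^{j-i}$, independently of level $i$. We bound $h_j$ by the first level that yields a label, and obtain for every $U$
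$$\mathbb E[h_j\mid U]\le\sum_{i=j}^{J+1}3^{j-i}\,O(g_i2^i+\Omega)\subseteq O(\bar g_j2^j+\Omega),\tag{5.2}$$
where $\bar g_j:=\sum_{i\ge j}(2/3)^{i-j}g_i$. These numbers satisfy $\sum_j\bar g_j\in O(\log n)$.

*Step 3: summation.* Let $j_e:=\lfloor\log_2(4R_e/\log n)\rfloor\le J$. Since $r_{Z_x},r_{Z_y}\le4R_e$, both strings reach level $j_e$.

If $Z_x=Z_y$, the local tree contributes $O(\omega(e)\log\log n)$ in expectation. Otherwise, the path from $x$ to $y$ passes through the trie. The two local trees and the terms $16r_Z$ then contribute $O(R_e\log\log n)$ in expectation. The additional units on the trie edges contribute $O(\log n)\subseteq O(\omega(e)\log n)$.

What remains is twice the height of the lowest common trie node. This height is at most $h_{j+1}$ if $j\ge j_e$ is the highest level at which $\mathcal E_j$ occurs. It is at most $h_{j_e}$ if there is no such level.

Given $U$, the event $\mathcal E_j$ and the height $h_{j+1}$ are independent. By (5.1) and (5.2), the expected distance is therefore, up to a constant factor, at most
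$$\omega(e)\log n+\ell s\big(R_e\log\log n+\bar g_{j_e}2^{j_e}+\Omega\big)+\sum_{j=j_e}^J\ell\min\{s,\Omega/2^j\}\big(\bar g_{j+1}2^j+\Omega\big).$$
We have $\bar g_{j_e}2^{j_e}\in O(R_e)$. The terms containing $\bar g_{j+1}$ sum to $O(\ell\,\Omega\log n)$. By Lemma 4.4, $\Omega/2^{j_e}\in O(\log^2n)$, and hence $\sum_{j\ge j_e}\min\{s,\Omega/2^j\}\in O(s\log\log n)$. The bound becomes
$$O\big(\omega(e)\log n+\ell\,\Omega\log n+\ell s(R_e+\Omega)\log\log n\big).$$
Finally, average over the ranks and $H$, using Lemmas 4.3 and 4.4. Since $\ell R_e=\omega(e)$, we obtain
$$\mathbb E[d_T(x,y)]\in O\big(\omega(e)(\log n+\Lambda\log\log n)\big)=O(\omega(e)\log n).\qquad∎$$

### 5.4 Metric Tree Embedding with Sublogarithmic Work per Edge

Both of the following theorems refer to the model of Section 1.2.

**Theorem 5.4.** *Let $\varepsilon>0$ be a constant. Let $G$ be a connected undirected graph with $n$ nodes, $m$ edges, and positive weights of polynomially bounded ratio. One can sample a metric tree embedding of $G$ with expected stretch $O(\log n)$, using depth $\operatorname{polylog}n$ and expected work $O(m\log^\varepsilon n)$.*

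*Proof.* We may assume that $\varepsilon\le1$. Replace each node by a path with one copy per incident edge, and give the path edges weight $1/(2m)$. Identify each original node with one of its copies. No distance between original nodes shrinks, and each grows by at most $1$, hence by a factor of at most $2$.

The new graph has $2m$ nodes and maximum degree $3$. After rescaling its weights, Sections 4 and 5.1–5.3 apply to it. Lemmas 5.1 and 5.3 give the stretch. By Lemmas 4.1 and 4.3, Theorem 2.1, and Lemma 5.2, the depth is polylogarithmic and the expected work is
$$O(m\Lambda^2\log\log n)\subseteq O(m\log^\varepsilon n).\qquad∎$$

The factor $\log^\varepsilon n$ comes only from reducing the number of nodes. On graphs of sufficiently large polylogarithmic average degree, it is better to skip that step.

**Theorem 5.5.** *For the same class of graphs, one can sample a metric tree embedding with expected stretch $O(\log n)$, using depth $\operatorname{polylog}n$ and expected work $O(m\log\log n+n\operatorname{polylog}n)$.*

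*Proof.* Keep $G$ unchanged. Set $S:=V$, $\pi(x):=x$, $R(x):=0$, $L(x):=Z_x:=\{x\}$, $\Lambda:=1$, and $\eta:=1/21$. Then $\Gamma$ is $G$ with weights changed by constant factors. Theorem 2.1 with $t=1$ has the claimed cost, and the proof of Lemma 4.4 applies with $s_e=2$.

All cells are singletons, so $T$ can be built explicitly with $\tilde O(n)$ work. Every edge has $\ell(e)=1$, so only the first case of Step 1 in the proof of Lemma 5.3 occurs. The proofs of Lemmas 5.1 and 5.3 then use no bound on the degrees, and they give the stretch. ∎

## 6 Conclusion

For polynomially bounded weights, we obtain tree embeddings of optimal expected stretch with polylogarithmic depth and $O(\log^\varepsilon n)$ expected work per edge. If the average degree exceeds a fixed power of $\log n$, this drops to $O(\log\log n)$. We have not tried to optimize the exponent in the depth, which depends on that of Fact 1.1.

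It remains open whether linear work is possible. In our algorithm, the obstacles are the lists of Section 4, the $\log\log n$ window lengths, and the need to cover each edge by $\log\log n$ walks. Theorem 2.1 assumes nothing about the sampled maps except their dimension and their Lipschitz property on $H$, so it may also help with other distance problems.
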